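# The cone of regular directions of a multifunction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of all directions in which a multifunction is directionally metrically regular at a given point. This set is either the whole space or an open cone lying in an open half-space, and every such cone occurs. We then determine exactly which directions of a given cone of regularity survive all Lipschitz perturbations of a given size. For a circular cone of half-angle $\theta$ and perturbations of relative size $\sin\omega$, the surviving cone has half-angle $\theta-\omega$ when $\omega<\theta/2$, and is empty when $\omega\ge\theta/2$. This collapse does not occur for convex-valued or Lipschitz multifunctions. We also obtain an optimal directional form of Milyutin's estimate.

*MSC:* 49J52, 49J53, 90C31.

## 1. Introduction

Metric regularity bounds the distance to the solutions of an inclusion $y\in F(x)$ by a multiple of the residual. Much of its usefulness comes from Milyutin's theorem: adding an $L$-Lipschitz mapping turns a modulus $\tau<1/L$ into a modulus at most $(\tau^{-1}-L)^{-1}$. See [4, 5] for this theorem and its history.

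Throughout, $X$ is a metric space and $Y\ne\{0\}$ is a real normed space with dual unit sphere $S_{Y^*}$. Open and closed balls are written $B(x,r)$ and $\bar B(x,r)$. We put $[a]_+=\max\{a,0\}$ and $d(x,\emptyset)=+\infty$. A *cone* is a set invariant under multiplication by positive numbers, and
$$C(e,\delta):=\bigcup_{t>0}tB(e,\delta).$$
A multifunction $F:X\rightrightarrows Y$ is *closed* if its graph $\operatorname{gph}F$ is closed. It is *Lipschitz around $x_0$* if, for some $\ell$, one has $F(x)\subseteq F(u)+\bar B(0,\ell d(x,u))$ for all $x,u$ near $x_0$. It is *metrically regular* at $(x_0,y_0)\in\operatorname{gph}F$ if, for some $\tau>0$,
$$d(x,F^{-1}(y))\le\tau\, d(y,F(x))\tag{1}$$
for all $(x,y)$ near $(x_0,y_0)$.

Arutyunov, Avakov and Izmailov [1] introduced regularity *in a direction $e$*, which requires (1) only when $y\in F(x)+C(e,\delta)$. They proved that it persists under small Lipschitz perturbations of an inner semicontinuous mapping. Ioffe [14] removed the semicontinuity assumption and improved the estimates. Huynh and Théra [13] gave slope and coderivative criteria and removed the completeness of $Y$. Regularity relative to a general cone is treated in [12].

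A related line of work measures the residual along the cone, which leads to a directional openness property [3, 6, 9]. Its stability is studied in [2, 7]. The directional regularity of [10, 11] is a different notion, in which $(x,y)$ approaches the reference point along a given direction.

In these works the directions are prescribed in advance. Here we ask about the set $\mathcal R(F)$ of *all* regular directions in the sense of [1, 13]: **what shape can it have, and how much of it must survive a perturbation?** To our knowledge this question has not been considered. The known criteria for smooth constraint systems and for convex multifunctions ([1, 14]; see [13, Corollaries 6 and 7]) produce convex cones of directions. We show that, in general, only one consequence of convexity remains: a proper cone $\mathcal R(F)$ lies in a half-space. For perturbations, we replace the known sufficient smallness conditions by an exact threshold, for every open cone and every Banach image space.

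Section 2 classifies the cones $\mathcal R(F)$. Section 3 contains the perturbation theorem and its explicit forms. Section 4 proves optimality.

## 2. Characterization of the cones of regular directions

Fix $F:X\rightrightarrows Y$ and $(x_0,y_0)\in\operatorname{gph}F$. Neither completeness nor closedness is needed in this section.

**Definition 1.** Let $C\subseteq Y$ be a nonempty open cone. We call $F$ *$C$-regular* at $(x_0,y_0)$ with modulus $\tau>0$ if there is $\varepsilon>0$ such that (1) holds whenever
$$x\in B(x_0,\varepsilon),\quad y\in B(y_0,\varepsilon),\quad y\in F(x)+C,\quad d(y,F(x))<\varepsilon .$$
A vector $e$ is a *regular direction* if $F$ is $C(e,\delta)$-regular for some $\delta>0$ and some $\tau$. The infimum of these $\tau$ is $\operatorname{reg}_eF$, and the set of regular directions is $\mathcal R(F)$.

For a single direction this is [13, Definition 1]. Clearly $\mathcal R(F)$ is an open cone. Since $C(0,\delta)=Y$,
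$$0\in\mathcal R(F)\iff\mathcal R(F)=Y\iff F\text{ is metrically regular at }(x_0,y_0).$$
The restriction $d(y,F(x))<\varepsilon$ is harmless here, because $Y$-regularity gives $d(x,F^{-1}(y))\le d(x,x_0)+\tau\|y-y_0\|\le\tau\varepsilon$ near $(x_0,y_0)$.

**Theorem 1.** *Let $U\subseteq Y$.*

*(i) $U=\mathcal R(F)$ for some multifunction $F$ if and only if either $U=Y$, or $U$ is a possibly empty open cone contained in $\{y:\langle y^*,y\rangle>0\}$ for some $y^*\in S_{Y^*}$. One can then take $F(x)=\{f_1(x),f_2(x)\}$, with $f_1,f_2$ Lipschitz and positively homogeneous on a space isomorphic to $Y\times Y$.*

*(ii) $U=\mathcal R(F)$ for some convex-valued $F$ if and only if $U$ is an open convex cone.*

The proof compares $\mathcal R(F)$ with a second cone, based on directional openness as in [6, 9].

**Definition 2.** We write $e\in\mathcal O(F)$ if there are $\delta,M>0$ such that
$$d(x,F^{-1}(v+th))\le Mt\tag{2}$$
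for all $h\in B(e,\delta)$, all $(x,v)\in\operatorname{gph}F$ in a neighborhood of $(x_0,y_0)$, and all $t$ in an interval $(0,t_0)$.

**Lemma 1.** *$\mathcal O(F)$ is an open convex cone containing $\mathcal R(F)$. If $0\in\mathcal O(F)$, then $F$ is metrically regular at $(x_0,y_0)$. If $F$ has convex values near $x_0$, then $\mathcal O(F)=\mathcal R(F)$.*

*Proof.* It follows from the definitions that $\mathcal O(F)$ is an open cone containing $\mathcal R(F)$. Convexity comes from concatenating two steps, as for Frankowska's first-order variations [8]. Let $e_i\in\mathcal O(F)$ with constants $\delta_i,M_i$, $i=1,2$. Choose $u\in F^{-1}(v+te_1)$ with $d(x,u)\le2M_1t$, and apply (2) for $e_2$ at $(u,v+te_1)$. This gives (2) for $e_1+e_2$, with constants $\delta_2$ and $2M_1+M_2$.

Now let $e\in\mathcal O(F)$ with constants $\delta,M$. Let $(x,y)$ be near $(x_0,y_0)$ and let $\Delta>d(y,F(x))$ be small. Pick $v\in F(x)$ with $\|y-v\|<\Delta$. If $e=0$, then (2) with $t=\Delta/\delta$ yields $d(x,F^{-1}(y))\le M\Delta/\delta$. This proves the second assertion.

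For the third we adapt the device of [13, Lemma 1]. Suppose that $F(x)$ is convex and that $y=w+sh$, with $w\in F(x)$, $s>0$ and $h\in B(e,\delta/2)$. Put
$$t=\min\{s,2\Delta/\delta\},\qquad v'=(t/s)w+(1-t/s)v\in F(x).$$
Then $y-v'=th+(1-t/s)(y-v)\in tB(e,\delta)$. In particular $v'$ is near $y_0$, and (2) gives $d(x,F^{-1}(y))\le2M\Delta/\delta$. Hence $e\in\mathcal R(F)$. $\square$

*Proof of Theorem 1.* If $\mathcal R(F)\ne Y$, the open convex cone $\mathcal O(F)$ does not contain $0$. Necessity in (i) follows by separation, and necessity in (ii) is part of Lemma 1.

In all constructions in this paper the reference point is $(0,0)$. If $U$ is a nonempty open convex cone, the inclusion map $\operatorname{cl}U\to Y$ has $\mathcal R=\operatorname{int}\operatorname{cl}U=U$. The zero map has $\mathcal R=\emptyset$. This proves (ii). For $U=Y$ in (i), take a coordinate projection.

Now let $U\subseteq\{y^*>0\}$ be an open cone. Choose $z$ with $\langle y^*,z\rangle=1$, and put $P=Y\setminus U$ and $c=1/(2\|z\|)$. On $X=\ker y^*\times\mathbb R\times Y$, with points $x=(w,s,p)$ and norm $\|w\|+|s|+c\|p\|$, define
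$$\phi(s,p)=|s|+c\,d(p,P),\qquad f_1(x)=w+\phi(s,p)z,\qquad f_2(x)=f_1(x)-p .$$
We claim that, for some $M$,
$$d(x,f_i^{-1}(y))\le M\|y-f_i(x)\|\quad\text{if }i=2,\text{ or if }i=1\text{ and }\langle y^*,y\rangle\ge0.\tag{3}$$
Since $f_i$ is Lipschitz and $w$ absorbs any discrepancy in $\ker y^*$, it suffices to prove the corresponding estimates for the scalar functions $\phi$ and $\phi-\langle y^*,p\rangle$. Both increase at unit rate with $|s|$. The first is the distance to $\{0\}\times P$. Moving towards an almost nearest point lowers it to any value $a\in[0,\phi]$, with a displacement arbitrarily close to $\phi-a$. The second drops by at least $t/2$ when $p$ is replaced by $p+tz$. The intermediate value theorem now gives (3).

Let $B(e,2\delta)\subseteq U$ and $y\in F(x)+C(e,\delta)$. If $\langle y^*,y\rangle\ge0$, then (3) gives (1). Otherwise $y\notin f_1(x)+U$, so $y-f_2(x)=th$ with $t>0$ and $h\in B(e,\delta)$. Put $r=\|y-f_1(x)\|$. Then $c\,d(p,P)\le\langle y^*,f_1(x)\rangle\le r$ and $\|th-p\|=r$, whence
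$$t\delta\le d(th,P)\le(1+1/c)r .$$
Thus $\|y-f_2(x)\|$ is at most a fixed multiple of $d(y,F(x))$, and (3) with $i=2$ gives (1). Hence $U\subseteq\mathcal R(F)$.

Finally, let $e\in P\setminus\{0\}$ and $\delta>0$. Take $x=(0,0,te)$ and $y=-t^2z$ with $t\downarrow0$. Then $F(x)=\{0,-te\}$, $y\in F(x)+C(e,\delta)$, and $d(y,F(x))\le t^2\|z\|$. However, $f_1^{-1}(y)=\emptyset$ and $d(x,f_2^{-1}(y))\ge t\|e-tz\|/\ell$, where $\ell$ is a Lipschitz constant of $f_2$. So $e\notin\mathcal R(F)$. This applies to $e=-z$, and therefore $0\notin\mathcal R(F)$ as well. $\square$

**Corollary 1.** *If $0\in\operatorname{conv}\mathcal R(F)$, then $F$ is metrically regular at $(x_0,y_0)$. In particular, regularity in two opposite directions implies metric regularity.*

## 3. Robustness of the cone of regular directions

Let $C\subseteq Y$ be a nonempty open cone, not necessarily convex. Put $K=\operatorname{conv}(C\cap B(0,1))$ and
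$$\rho_C(p)=\sup\{r\ge0:\ B(0,r)\subseteq\operatorname{conv}(K\cup\{-p\})\},\qquad p\in Y.$$
Two constants govern perturbations. They are the suprema of $\rho_C$ along a ray and over the unit ball:
$$\alpha_C(e)=\sup_{t>0}\rho_C(te),\qquad\beta_C=\sup_{\|p\|\le1}\rho_C(p).$$
Let $\sigma(y^*)=\sup_{k\in K}\langle y^*,k\rangle\ge0$. Since $K$ has nonempty interior, separation gives
$$\rho_C(p)=\inf_{y^*\in S_{Y^*}}\max\{\sigma(y^*),-\langle y^*,p\rangle\}.\tag{4}$$
In particular $\rho_C\le1$. The reference point for $F+g$ is always $(x_0,y_0+g(x_0))$.

**Theorem 2.** *Let $X$ be complete. Let $F:X\rightrightarrows Y$ be closed and $C$-regular at $(x_0,y_0)$ with modulus $\tau$. Let $g:X\to Y$ be Lipschitz around $x_0$ with constant $L$, and put $\lambda=\tau L$.*

*(i) If $e\in C$ and $\lambda<\min\{\alpha_C(e),\beta_C\}$, then $e\in\mathcal R(F+g)$.*

*(ii) If $\lambda<\alpha_C(e)$, then $e\in\mathcal O(F+g)$. Moreover, $e\in\mathcal R(F+g)$ if $F$ has convex values near $x_0$, or if $e\in C$ and $F$ is Lipschitz around $x_0$.*

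*(iii) If $C$ is convex, $e\in C$, $\|e\|\le1$ and $\lambda<\rho_C(e)$, then*
$$\operatorname{reg}_e(F+g)\le\frac{\rho_C(e)+\lambda\|e\|}{\rho_C(e)-\lambda\|e\|}\cdot\frac{\tau}{1-\lambda}.$$

The constant $\beta_C$ enters because the point of $F(x)$ witnessing $y\in F(x)+C$ may be much farther from $y$ than $d(y,F(x))$.

We prepare the proof with two lemmas. We may assume $g(x_0)=0$ and, by increasing $L$ slightly, $L>0$. Write $G=F+g$. Take $\varepsilon$ as in Definition 1, small enough that $g$ is $L$-Lipschitz on $B(x_0,\varepsilon)$. Fix $\kappa>\tau$ such that $\nu:=\kappa L$ still satisfies the strict inequalities assumed for $\lambda$.

**Lemma 2.** *Let $(x,v)\in\operatorname{gph}F$, $t\ge0$ and $h\in tK$. Suppose that $d(x,x_0)+\kappa t<\varepsilon$ and $\|v-y_0\|+t<\varepsilon$. Then there is $u\in F^{-1}(v+h)$ with $d(x,u)\le\kappa t$. If $C$ is convex, one can require $d(x,u)\le\kappa\|h\|$.*

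*Proof.* The case $t=0$ is trivial. Otherwise $h=c_1+\dots+c_n$ with $c_i\in C$ and $\sum\|c_i\|<t$, and one can take $n=1$ if $C$ is convex. Apply (1) successively to the targets $v+c_1,\ v+c_1+c_2,\dots$. The $i$-th step can be made with displacement at most $\kappa\|c_i\|$, so all points remain where (1) is available. $\square$

The next lemma is a Lyusternik–Graves iteration in which the residual stays in shrinking copies of a ball centered at $p$. For a related iteration with a general bounded set, see [3, Lemma 3.6].

**Lemma 3.** *Let $p\in Y$ and $\nu<r<\rho_C(p)$. There are $\eta,M>0$ with the following property. If $x\in B(x_0,\eta)$, $y\in B(y_0,\eta)$, $0<t<\eta$ and*
$$y\in G(x)+tp+w,\qquad\|w\|\le rt,$$
*then $d(x,G^{-1}(y))\le Mt$. If $C$ is convex, then also*
$$d(x,G^{-1}(y))\le\frac{\kappa\,(t\|p\|+\|w\|)}{1-\nu}.\tag{5}$$

*Proof.* Choose $r'\in(r,\rho_C(p))$ and put $q=(\|p\|+r)/(\|p\|+r')<1$. Every point of $\bar B(0,r')$ has the form $\mu k-(1-\mu)p$, with $k\in K$ and $\mu\in[0,1]$. Also $\bar B(p,r)\subseteq q\bar B(p,r')$, because $(1-q)\|p\|+r=qr'$. Therefore
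$$\bar B(p,r)\subseteq\bigcup_{0\le\mu\le q}\mu(p+K).\tag{6}$$

Starting from $(u_1,t_1,w_1)=(x,t,w)$, we construct $(u_n,v_n)\in\operatorname{gph}F$, $t_n\ge0$ and $w_n$ such that
$$y=v_n+g(u_n)+t_np+w_n,\qquad\|w_n\|\le rt_n.\tag{7}$$
Given (7), inclusion (6) provides $t_{n+1}\in[0,qt_n]$ and $h_n\in t_{n+1}K$ with
$$t_np+w_n=t_{n+1}p+h_n.$$
Put $v_{n+1}=v_n+h_n$. Lemma 2 gives $u_{n+1}\in F^{-1}(v_{n+1})$ with $d(u_n,u_{n+1})\le\kappa t_{n+1}$. Then $w_{n+1}=g(u_n)-g(u_{n+1})$ has norm at most $\nu t_{n+1}$, so (7) holds for $n+1$.

Throughout the construction,
$$d(u_n,x_0)\le\eta+\frac{\kappa\eta}{1-q},\qquad\|v_n-y_0\|\le(1+L+\|p\|+r)\eta+\frac{\eta}{1-q}.$$
Thus Lemma 2 applies at every step if $\eta$ is small. The sequence $(u_n)$ converges to a point $u$ with $d(x,u)\le\kappa t/(1-q)$. By (7), $v_n\to y-g(u)$. Closedness gives $y\in G(u)$.

If $C$ is convex, choose $d(u_n,u_{n+1})\le\kappa\|h_n\|$. Then $\|w_{n+1}\|\le\nu\|h_n\|$ and $\|h_n\|\le(t_n-t_{n+1})\|p\|+\|w_n\|$. Summing gives $(1-\nu)\sum\|h_n\|\le t\|p\|+\|w\|$, which proves (5). $\square$

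*Proof of Theorem 2.* Suppose $\nu<\alpha_C(e)$. Lemma 3, applied to a positive multiple $p$ of $e$ with $\nu<\rho_C(p)$, shows that $e\in\mathcal O(G)$. Lemma 1 then settles the convex-valued case of (ii).

Suppose also that $e\in C$. Choose $\delta$ so small that $B(e,2\delta)\subseteq C$ and (2) holds for $G$. Consider $(x,y)$ near $(x_0,y_0)$ and a small $\Delta$ such that
$$d(y,G(x))<\Delta,\qquad y\in G(x)+sB(e,\delta)\quad\text{for some }s>0.\tag{8}$$
We must bound $d(x,G^{-1}(y))$ by a fixed multiple of $\Delta$. For any fixed $N$, estimate (2) does this when $s\le N\Delta$. For (i) and (ii), it remains to choose $N$ and treat $s>N\Delta$.

*(i)* Choose $p$ and $r$ with $\|p\|\le1$ and $\nu<r<\rho_C(p)$. Put
$$t=\frac{\nu\Delta}{r-\nu\|p\|},\qquad N=\frac{\nu}{\delta(r-\nu)}.$$
As in the proof of [13, Theorem 8], we first solve for a shifted target. If $s>N\Delta$, then $t\|p\|<s\delta$, so
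$$y-g(x)-tp\in F(x)+C.\tag{9}$$
By (1), there is $u\in F^{-1}(y-g(x)-tp)$ with $d(x,u)\le\kappa(\Delta+t\|p\|)$. Then $y\in G(u)+tp+w$, where $w=g(x)-g(u)$ satisfies
$$\|w\|\le\nu(\Delta+t\|p\|)=rt.$$
Lemma 3 gives $d(x,G^{-1}(y))\le\kappa(\Delta+t\|p\|)+Mt$, a fixed multiple of $\Delta$.

*(ii)* Let $F$ be Lipschitz with constant $\ell$. Put $R=\kappa\Delta/(1-\nu)$ and $N=(\ell+L)\kappa/((1-\nu)\delta)$. If $s>N\Delta$, then
$$y-g(u)\in F(u)+sB(e,2\delta)\subseteq F(u)+C\quad\text{for all }u\in\bar B(x,R).$$
Starting from $u_1=x$, we can therefore use (1) to choose $u_{n+1}\in F^{-1}(y-g(u_n))$ with $d(u_n,u_{n+1})\le\kappa\nu^{n-1}\Delta$. The limit lies in $G^{-1}(y)\cap\bar B(x,R)$.

*(iii)* Take $p=e$, $\nu<r<\rho_C(e)$, and $t$ as in (i). Choose $a>1$, and then $\delta\in(0,r)$, such that
$$a(\|e\|+\delta)\le\|e\|+r,\qquad B\big(e,a\delta/(a-1)\big)\subseteq C .$$
Assume (8). If $s\le at$, then (5), with $s$ in place of $t$, gives $d(x,G^{-1}(y))\le\kappa t(\|e\|+r)/(1-\nu)$. If $s>at$, then
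$$sB(e,\delta)-te=(s-t)B\big(e,s\delta/(s-t)\big)\subseteq C.$$
So (9) holds, and we argue as in (i), using (5). In both cases
$$d(x,G^{-1}(y))\le\kappa(\Delta+t\|e\|)+\frac{\kappa t(\|e\|+r)}{1-\nu}=\frac{r+\nu\|e\|}{r-\nu\|e\|}\cdot\frac{\kappa\Delta}{1-\nu}.$$
Letting $\kappa\downarrow\tau$ and $r\uparrow\rho_C(e)$ completes the proof. $\square$

The first consequence is a directional Milyutin estimate.

**Corollary 2.** *Under the assumptions of Theorem 2 with $C=C(e,\delta)$,*
$$\operatorname{reg}_e(F+g)\le\left(\frac1\tau-\Big(1+\frac{2\|e\|}{\delta}\Big)L\right)^{-1}\quad\text{whenever}\quad\tau L<\frac{\delta}{2\|e\|+\delta}.\tag{10}$$

*Proof.* For $e=0$, use Theorem 2(iii) with $C=Y$. Otherwise normalize $\|e\|=1$. Then $K\supseteq(1+\delta)^{-1}B(e,\delta)$. For $0<s\le1$, take the convex combination of this ball and $-se$ that is centered at the origin. It shows that
$$\rho_C(se)\ge r_s:=\frac{s\delta}{1+s(1+\delta)}.$$
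The number $r_s$ increases continuously from $0$ to $\delta/(2+\delta)$, and $r_s/s=\delta-(1+\delta)r_s$. Apply Theorem 2(iii) to $se$, noting that its bound is nonincreasing in $\rho_C(se)$, and let $r_s\downarrow\lambda$. We obtain
$$\operatorname{reg}_e(F+g)\le\frac{\delta(1-\lambda)}{\delta-(2+\delta)\lambda}\cdot\frac\tau{1-\lambda},$$
which is (10). $\square$

**Remark 1.** For $\|e\|=1$, the bound of [13, Theorem 8] is $\big(\frac{1-\gamma}{\tau(1+\gamma)}-L\big)^{-1}$, where $\gamma=a/(1+\delta(1-a))$ and $a\in(0,1)$. It requires $\tau L<\delta(1-a)\gamma/(1+\gamma)$. This requirement implies $\frac{1-\gamma}{1+\gamma}<1-2\tau L/\delta$, so (10) is strictly better for every admissible $a$. As $\delta\downarrow0$, the permitted size of $\tau L$ grows from about $(3-2\sqrt2)\delta$ to about $\delta/2$.

For circular cones both constants are explicit. Let $Y$ be a Hilbert space of dimension at least two, let $\|e\|=1$, and put
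$$C_\theta=\{h\ne0:\angle(h,e)<\theta\},\qquad0<\theta\le\pi/2.$$

**Corollary 3.** *Under the assumptions of Theorem 2, let $C=C_\theta$ and $\tau L=\sin\omega$, with $0\le\omega<\theta$. Then*
$$\alpha_C(h)=\sin\big(\theta-\angle(h,e)\big)\quad(h\in C),\qquad\beta_C=\sin(\theta/2).$$
*Hence $\mathcal R(F+g)\supseteq C_{\theta-\omega}$ if $\omega<\theta/2$. The inclusion holds for every $\omega<\theta$ if $F$ is convex-valued or Lipschitz around $x_0$.*

*Proof.* Identify $Y^*$ with $Y$, and let $0<\chi<\pi/2$. A unit vector $z$ satisfies $\sigma(-z)<\sin\chi$ exactly when $\angle(z,e)<\pi/2-\theta+\chi$. By (4), $\rho_C(p)\ge\sin\chi$ means that $\langle z,p\rangle\ge\sin\chi$ for all these $z$. This is equivalent to
$$p\ne0,\qquad\angle(p,e)<\theta-\chi,\qquad\|p\|\sin\big(\theta-\chi-\angle(p,e)\big)\ge\sin\chi .$$
Both formulas follow, and Theorem 2 gives the inclusions. $\square$

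## 4. Optimality of the robustness estimates

In this section $Y$ is a Banach space. We take $\tau=1$; other values are obtained by rescaling the metric of $X$. For nonempty $A\subseteq S_{Y^*}$, we use the $1$-Lipschitz function
$$m_A(u)=\inf_{y^*\in A}\langle y^*,u\rangle.$$

**Theorem 3.** *Let $C\subseteq Y$ be a nonempty open cone and let $\lambda\ge0$. In each case below there are a Banach space $X$, a closed $F:X\rightrightarrows Y$ that is $C$-regular at $(0,0)$ with modulus $1$, and a linear $g:X\to Y$ of norm $\lambda$, with the stated properties.*

*(a) For every $\lambda$: each $F(x)$ has at most one point, and $\mathcal R(F+g)=\{e\in Y:\alpha_C(e)>\lambda\}$.*

*(b) For $\lambda\ge\beta_C$: each $F(x)$ has at most two points, and $\mathcal R(F+g)=\emptyset$.*

*If $Y$ is finite-dimensional, $X$ can be taken finite-dimensional.*

*Proof.* Put $A_n=\{y^*\in S_{Y^*}:\sigma(y^*)<\lambda+1/n\}$. If some $A_n$ is empty, then $\rho_C>\lambda$ everywhere. Case (b) does not arise, and $F=\mathrm{Id}$, $g=\lambda\,\mathrm{Id}$ prove (a). So assume that all $A_n$ are nonempty.

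*Construction.* We use a set $I$ of labels $(n,A)$. In case (a), the labels are $(n,\{y^*\})$ with $y^*\in A_n$. If $\dim Y<\infty$, we let $y^*$ range only over a countable dense subset of $A_n$. In case (b), the labels are $(n,A_n)$.

Choose a Banach space $Z$ and a closed set $J\subseteq Z$, containing $0$, whose nonzero points are isolated. Label these points so that every label occurs arbitrarily close to $0$. For countable $I$, take $Z=\mathbb R$ and $J=\{0\}\cup\{1/k:k\ge1\}$. In general, take $Z=\ell^1(I)$ and $J=\{0\}\cup\{\mathbf 1_i/k:i\in I,\ k\ge1\}$.

Let $X=Y\times Y\times\mathbb R\times Y\times Z$ with the maximum norm. For $x=(a,v,\xi,w,j)$, put $g(x)=\lambda a$ and let $F(x)$ consist of the points supplied by the following rules.

1. $v\in F(x)$ if $j=0$, or if $j\in J$ has label $(n,A)$ and $m_A(v+\lambda a)\le2\xi/n$.
2. In case (b) only, $w\in F(x)$ if $j\in J$ and $(a,v,\xi)=0$.

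The graph of $F$ is closed. Whenever Rule 2 applies, so does Rule 1.

*Regularity of $F$.* Let $y\in F(x)+C$. If Rule 2 applies, replacing $w$ by $y$ shows that $d(x,F^{-1}(y))\le\|y-w\|$. It remains to prove $d(x,F^{-1}(y))\le\|h\|$, where $h=y-v$. This is clear if $h=0$ or $j=0$. Otherwise let $(n,A)$ be the label of $j$. There is $y^*\in A$ with
$$\langle y^*,v+\lambda a\rangle\le\frac{2\xi+\|h\|}{n},\qquad\langle y^*,h\rangle<\Big(\lambda+\frac1n\Big)\|h\|.$$
Indeed, if Rule 2 does not apply, then $h\in C$. The second inequality then holds on all of $A$, and Rule 1 provides the first. If Rule 2 applies, the first inequality holds on all of $A=A_n$. The second is then provided by (4), since $\rho_C(-h/\|h\|)\le\beta_C\le\lambda$.

Choose $b$ with $\|b\|\le\|h\|$ and $\langle y^*,h+\lambda b\rangle\le\|h\|/n$. The point $(a+b,v+h,\xi+\|h\|,w,j)$ belongs to $F^{-1}(y)$ and is at distance $\|h\|$ from $x$.

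*Regular directions of $G=F+g$.* Let $j\neq0$ have label $(n,A)$, and put $c_j=d(j,J\setminus\{j\})>0$. A point of $G^{-1}(y)$ either has another index or arises at the index $j$ from one of the two rules. Hence, for $x=(0,0,0,w,j)$,
$$0\in G(x),\qquad d(x,G^{-1}(y))\ge\min\Big\{c_j,\ \frac n2m_A(y),\ \|y-w\|\Big\},\tag{11}$$
where the last term is omitted in case (a).

*(a)* Theorem 2(ii) gives $\mathcal R(G)\supseteq\{\alpha_C>\lambda\}$. Let $\alpha_C(e)\le\lambda$, and fix $\delta>0$ and $n$. Applying (4) to a large multiple of $e$, we find a label $(n,\{y^*\})$ with $\langle y^*,e\rangle>-\delta/2$. Choose $h\in B(e,\delta)$ with $\langle y^*,h\rangle>\delta/2$, and choose $j$ with this label as close to $0$ as desired. For $x=(0,0,0,0,j)$, $y=th$ and small $t>0$, (11) gives
$$d(x,G^{-1}(y))\ge nt\delta/4,\qquad d(y,G(x))\le t(\|e\|+\delta).$$
Since $n$ and $\delta$ are arbitrary, $e\notin\mathcal R(G)$.

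*(b)* If $\alpha_C\le\lambda$ everywhere, the mapping from (a) already has $\mathcal R(G)=\emptyset$. Otherwise fix $p$ with $c:=\rho_C(p)>\lambda$. By (4), $m_{A_n}(-p)\ge c$ for all large $n$. Given $e\ne0$ and $\delta>0$, choose $j$ near $0$ with label $(n,A_n)$, and put $x=(0,0,0,-te,j)$ and $y=-t^2p$. For small $t>0$, we have $y\in G(x)+C(e,\delta)$ and, by (11),
$$d(x,G^{-1}(y))\ge nct^2/2,\qquad d(y,G(x))\le t^2\|p\|.$$
So no nonzero direction is regular, and the open set $\mathcal R(G)$ is empty. $\square$

The mapping in (a), restricted to its domain, is a single-valued Lipschitz mapping on a complete metric space. Theorems 2 and 3 therefore give the exact thresholds.

**Corollary 4.** *Fix $C$, $\tau$, $L$ and $e\in C$. One has $e\in\mathcal R(F+g)$ for all $X,F,g$ as in Theorem 2 if and only if*
$$\tau L<\min\{\alpha_C(e),\beta_C\}.$$
*Within either the convex-valued class or the Lipschitz class, the exact condition is $\tau L<\alpha_C(e)$.*

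In the setting of Corollary 3, the guaranteed cone thus shrinks continuously from $C_\theta$ towards $C_{\theta/2}$, and disappears at $\omega=\theta/2$. The next result shows that continuity of $F$, even Hölder continuity, does not prevent this collapse.

**Proposition 1.** *Let $C$ be a convex open cone, $e\in C$, $\beta_C<\lambda<\alpha_C(e)$ and $0<\gamma<1$. There are a complete metric space $X$, locally $\gamma$-Hölder mappings $f_1,f_2:X\to Y$, and a $\lambda$-Lipschitz $g$ such that $F=\{f_1,f_2\}$ is $C$-regular with modulus $1$ and $\mathcal R(F+g)=\emptyset$.*

*Proof.* We have $0<\lambda<1$. Also $\dim Y\ge2$, since $\beta_C=1$ in dimension one. Let $A=\{y^*\in S_{Y^*}:\sigma(y^*)<\lambda\}$ and $m=m_A$. By (4), $A$ is nonempty and
$$m(h)\le\lambda\|h\|\quad(h\in Y),\qquad c:=m(-e)>0.$$
Put $S=\{u:m(u)\le0\}$ and $\psi(u)=[m(-u)]_+^\gamma$. Give $X=Y\times S\times\operatorname{cl}C$ the metric induced by the norm $\max\{\|a\|,\|u\|/2,\|w\|\}$. For $x=(a,u,w)$, define
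$$f_1(x)=u-\lambda a,\qquad f_2(x)=f_1(x)+w-\psi(u)e,\qquad g(x)=\lambda a.$$

Let $y\in F(x)+C$ and $h=y-f_1(x)$. Since $\operatorname{cl}C+C\subseteq C$, we have $h+\psi(u)e\in C$. Replacing $w$ by this vector gives $d(x,F^{-1}(y))\le\|y-f_2(x)\|$.

Next, $m(u+h)\le\lambda\|h\|$. If $\psi(u)=0$, this follows from $u\in S$ and $h\in C$. If $\psi(u)>0$, every $y^*\in A$ is negative at $u$, so $m(u+h)\le m(h)$. As $S$ contains each half-space $\{y^*\le0\}$, $y^*\in A$, we get $d(u+h,S)\le\lambda\|h\|$. For any $\eta>0$, choose $b$ with $\|b\|\le\|h\|+\eta$ and $u+h+\lambda b\in S$. The point $(a+b,u+h+\lambda b,w)$ lies in $f_1^{-1}(y)$, within distance $\|h\|+\eta$ of $x$. Thus $F$ is $C$-regular with modulus $1$.

Put $G=F+g$. Take any $z\notin\mathbb Re$, scaled so that $e-z\in C$. For $t\downarrow0$, put
$$s=(ct)^\gamma,\qquad x=(0,te,s(e-z))\in X,\qquad y=-te.$$
Then $G(x)=\{te,te-sz\}$ and $s/t\to\infty$. So $d(y,G(x))\le2t\|e\|$, and for each $\delta>0$ we eventually have $y\in G(x)+C(z,\delta)$. Since $y\notin S$, every $(a',u',w')\in G^{-1}(y)$ satisfies $u'+w'\in\mathbb Re$. Consequently
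$$d(x,G^{-1}(y))\ge s\,d(z,\mathbb Re)/3,$$
and $z\notin\mathcal R(G)$. The open set $\mathcal R(G)$ lies in a line, so it is empty. $\square$

Finally, the modulus in Corollary 2 is also the best possible among bounds valid in all normed spaces.

**Proposition 2.** *Let $Y=\mathbb R^2$ with the $\ell^1$-norm, $e=(1,0)$, $0<\delta\le1$ and $k=\delta/(2+\delta)$. There is a closed $F:\mathbb R^5\rightrightarrows Y$, $C(e,\delta)$-regular with modulus $1$, with the following property. For each $L\ge0$, some linear $g$ of norm $L$ gives equality in (10) if $L<k$, and gives $e\notin\mathcal R(F+g)$ if $L\ge k$.*

*Proof.* Use the maximum norm on $X=\mathbb R\times Y\times Y$, and consider the convex cones
$$\Omega_\pm=\{(\xi,v):\ \|v\|\le\pm\xi,\ \ \pm v_2+k(\pm\xi+v_1)\ge0\}.$$
Let $F(\xi,v,w)$ contain $v$ when $(\xi,v)\in\Omega_+\cup\Omega_-$, contain $w$ when $(\xi,v)=0$, and contain nothing else.

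If $h\in C(e,\delta)$, then $|h_2|<\delta h_1$, so $(\pm\|h\|,h)\in\Omega_\pm$ for both signs. For arbitrary $h$, this holds for at least one sign. Hence the value $v$ can be moved to $v+h$ at cost $\|h\|$ whenever $h\in C(e,\delta)$ or $(\xi,v)=0$. The value $w$ can be moved freely at unit rate. So $F$ is $C(e,\delta)$-regular with modulus $1$.

Take $g(\xi,v,w)=(0,L\xi)$, $x=(0,0,-te)$ and $y=-t^2e$, with $t\downarrow0$. Then $y\in(F+g)(x)+(t-t^2)e$, and the residual is at most $t^2$. A solution obtained from the value $w$ is at distance $t-t^2$ from $x$. A solution obtained from the value $v$ has $v=(-t^2,-L\xi)$, and hence $(k-L)|\xi|\ge kt^2$. For $L\ge k$ there is no solution of the latter kind, so $e$ is not regular. For $L<k$ we obtain $\operatorname{reg}_e(F+g)\ge k/(k-L)$, which is the bound in (10). $\square$
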